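# Edge Gaps Determine the Regret of Heterogeneous Multiplayer Bandits up to a Factor $M^{2/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiplayer bandits in which $M$ players share $K$ arms, colliding players earn nothing, and each player has her own arm means. Known regret bounds for this problem scale with $H\ln T$, where $H$ sums, over the suboptimal player–arm pairs, the inverse gap of the best matching that uses the pair. We determine how far below $H\ln T$ the regret can go. On *every* Bernoulli instance with means in $[1/4,1/2]$ and a unique optimal matching, every uniformly good algorithm has regret $\Omega(M^{-2/5}H\ln T)$. We construct instances on which a decentralized algorithm attains this bound up to a universal constant. The construction also shows that exploring each pair through its best matching, or exploring optimistically, can lose a factor $M^{2/5-o(1)}$.

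## 1 Introduction

In a stochastic multi-armed bandit, an agent pulls one of $K$ arms in each of $T$ rounds and collects a random reward of unknown mean. Her regret is the expected reward she loses by not always pulling the best arm. For Bernoulli rewards with means bounded away from 0 and 1, one number describes the difficulty of each instance: the optimal regret is of order $\ln T$ times the sum of the inverse gaps of the suboptimal arms (Lai and Robbins, 1985).

Cognitive radio has motivated a multiplayer version, in which $M$ players choose among the same arms without communicating, and those who choose the same arm earn nothing. In the heterogeneous variant of Bistritz and Leshem (2018), the mean of an arm depends on who pulls it. The players must then learn a maximum-weight matching between players and arms.

Each suboptimal player–arm pair $e$, called an edge, has a natural gap $\Delta_e$: the utility lost by the best matching that contains it. Let $H=\sum_e1/\Delta_e$. The M-ETC-Elim algorithm of Boursier, Kaufmann, Mehrabian and Perchet (2020) explores each edge through the matching that looks best for that edge. The suboptimal edges contribute $O(M^2H\ln T)$ to its regret bound, and Shi et al. (2021) lowered this to $O(MH\ln T)$. Both papers compare their guarantees with lower bounds for specially chosen instances.

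We ask how much room these guarantees leave on an arbitrary instance. With independent rewards, the optimal regret lies between $M^{-2/5}H\ln T$ and $H\ln T$, up to universal constants, and both ends occur. The term $M^2H\ln T$ can thus always be reduced by a factor of order $M^2$, sometimes by a factor of order $M^{12/5}$, and never by more.

**Outline.** Section 2 states the model and the results, and Section 3 compares them with earlier work. Section 4 constructs the extremal instances. Section 5 proves the lower bound and derives the main theorems. The appendices contain the decentralized algorithm and two auxiliary proofs.

## 2 Model and Contributions

There are $M$ players and $K$ arms, with $2\le M\le K$. A player $m$ who is alone on arm $k$ in round $t$ receives $Y^m_{k,t}\in[0,1]$, of mean $\mu^m_k$. Colliding players receive zero. The arrays $(Y^m_{k,t})_{m,k}$ are i.i.d. over $t$. Each player knows $K$ and $T$, and observes only her own rewards and collisions. A *centralized* algorithm sees the observations of all players and chooses all their arms.

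A matching is an injection $\pi:[M]\to[K]$, identified with its set of edges $(m,\pi(m))$. We write $\mu_e=\mu^m_k$ for $e=(m,k)$. The utility of $\pi$ is $U(\pi)=\sum_{e\in\pi}\mu_e$, the largest utility is $U^\star$, and $\Delta(\pi)=U^\star-U(\pi)$. The regret $R_T$ is $TU^\star$ minus the expected total reward.

When the optimal matching $\pi^\star$ is unique, let $\mathcal E$ be the set of the $M(K-1)$ edges outside it, and define
$$
\Delta_e=\min_{\pi\ni e}\Delta(\pi),\qquad H=\sum_{e\in\mathcal E}\frac1{\Delta_e},\qquad n(s)=\big|\{e\in\mathcal E:\Delta_e\le s\}\big|.
$$

The players who do not collide in round $t$ form a partial matching, which we complete to a matching $\pi_t$ by a fixed rule. Since means are nonnegative, $R_T\ge\mathbb E\sum_t\Delta(\pi_t)$. Let $N_e(t)$ be the number of rounds $u\le t$ with $e\in\pi_u$.

A *Bernoulli instance* has independent Bernoulli rewards and is identified with its matrix $\mu$. An algorithm is *uniformly good* if $R_T=o(T^\varepsilon)$ for every $\varepsilon>0$ on every Bernoulli instance. Let $\mathcal P$ be the set of Bernoulli instances with means in $[1/4,1/2]$ and a unique optimal matching. In the theorems below, $O(\cdot)$ and $\Omega(\cdot)$ refer to the limit $T\to\infty$ on a fixed instance and hide universal constants only. All lower bounds apply to centralized algorithms as well.

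**Contributions.** Our main result gives the range of the optimal regret relative to $H$.

**Theorem 1.** *Let $2\le M\le K$.*

*(a) On every $\mu\in\mathcal P$, every uniformly good algorithm has*
$$R_T=\Omega\big(M^{-2/5}H\ln T\big).$$

*(b) There is a decentralized algorithm $\mathcal A$ whose regret is polylogarithmic in $T$ on every instance and is $O(H\ln T)$ on every $\mu\in\mathcal P$. On some $\mu\in\mathcal P$, it has*
$$R_T=O\big(M^{-2/5}H\ln T\big).$$

*(c) On some $\mu\in\mathcal P$, every uniformly good algorithm has $R_T=\Omega(H\ln T)$.*

The new content is part (a) and the instance in part (b). The other statements can be obtained by known techniques and are included to complete the range.

The exponent $2/5$ comes from a finer question: how cheaply can one rule out $n$ edges of gap at most $s$? With one player, the cost is at least of order $(n/s)\ln T$. With $M$ players there are three regimes, described by
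$$
\phi(n)=\begin{cases}n^{2/3}&\text{if } n\le M^{6/5},\\ n^{3/2}/M&\text{if } M^{6/5}\le n\le M^2,\\ n&\text{if } n\ge M^2.\end{cases}
$$

**Theorem 2.** *Let $1\le n\le M(K-1)$ be an integer. If $\mu\in\mathcal P$ satisfies $n(s)\ge n$, then every uniformly good algorithm has $R_T=\Omega(\phi(n)\ln(T)/s)$. Conversely, there are $\mu\in\mathcal P$ and $s>0$ with $n(s)\ge n$ for which $\mathcal A$ has $R_T=O(\phi(n)\ln(T)/s)$.*

The saving $n/\phi(n)$ peaks at $n=M^{6/5}$, where it equals $M^{2/5}$.

Two common exploration principles miss this saving. For $\beta\ge1$, consider the conditions
$$
\text{(L)}\quad\Delta(\pi_t)\le\beta\max_{e\in\pi_t\setminus\pi^\star}\Delta_e,
\qquad\qquad
\text{(O)}\quad\Delta(\pi_t)^2\le\beta\sum_{e\in\pi_t}\frac{\ln T}{N_e(t)},
$$
where $\max\emptyset=0$. Call an algorithm *$\beta$-local* on an instance if, for all large $T$, (L) fails in at most $MK\ln T$ rounds in expectation. Define *$\beta$-optimistic* in the same way using (O).

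Condition (L) is the principle behind M-ETC-Elim, stated with the true means: play a matching only if it is nearly the best one for one of its edges. Condition (O) says that the gap of the matching played is within its confidence width.

**Theorem 3.** *Let $\beta\ge1$, let $M$ be large enough in terms of $\beta$, and let $K\ge M$.*

*(a) There is $\mu\in\mathcal P$ on which every uniformly good $\beta$-local algorithm has $\Omega(M^{2/5})$ times the regret of $\mathcal A$.*

*(b) There is $\mu\in\mathcal P$ on which every uniformly good $\beta$-optimistic algorithm has $\Omega\big((M/(\beta\ln M))^{2/5}\big)$ times the regret of $\mathcal A$.*

These results are asymptotic in $T$, and the constants are not optimized. Algorithm $\mathcal A$ serves to show that the lower bounds are attainable. We do not claim that it is practical.

## 3 Related Work

**Centralized Variant.** With a central controller, the problem is a combinatorial semi-bandit. Kveton et al. (2015) proved an $O(MH\ln T)$ bound. Combes et al. (2015) introduced the optimistic algorithm ESCB for independent rewards, and Degenne and Perchet (2016) showed that independence reduces the factor $M$ to $\ln^2M$. Wagenmaker et al. (2021) obtained the leading term $O(MK\ln(T)/\min_e\Delta_e)$.

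Lattimore and Szepesvári (2017) showed that optimism can be far from optimal in linear bandits. The closest result to ours is Proposition 1 of Wagenmaker et al. (2021), a semi-bandit in which optimism loses the square root of the dimension. We borrow from these works the idea of a clearly suboptimal action that is worth playing for its information. Their action sets are designed for the purpose. Here the action set consists of all matchings and only the means can be chosen. This restriction lowers the largest saving over $H\ln T$ from $M^{1/2}$ to $M^{2/5}$.

**Homogeneous Variant.** When the players are known to have the same means, the optimal constant in front of $\ln T$ is a sum of one explicit term per suboptimal arm (Anantharam et al., 1987). Wang et al. (2020) attain it without a controller, building on the communication through collisions of Boursier and Perchet (2019). No polynomial saving over the sum of inverse gaps is possible there.

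**Distributed Heterogeneous Variant.** Bistritz and Leshem (2018) obtained polylogarithmic regret. Boursier et al. (2020) reached logarithmic regret for a unique optimal matching and noted that the dependence on $M$ might be improvable. Their edge-by-edge bound is in their Appendix C. Shi et al. (2021) matched the order of the bound of Kveton et al. (2015). These last two decentralized bounds allow correlated rewards, and they also contain terms for the optimal edges and for communication.

**Lower Bounds.** The lower bounds of Kveton et al. (2015), Degenne and Perchet (2016) and Merlis and Mannor (2020) concern particular instances. Following Graves and Lai (1997), Combes et al. (2015) express the optimal constant of every instance as the value of an optimization problem. They also give an explicit relaxation based on matchings with disjoint suboptimal edges. Cuvelier et al. (2021) study how to compute the value in the Gaussian case. We know of no earlier sharp comparison between this value and $H$ for matchings.

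## 4 The Ring Instance

Throughout, the optimal matching is unique, and arms are labelled so that $\pi^\star(m)=m$.

**Designs.** A *design* gives a weight $\alpha_\pi\ge0$ to each matching $\pi\ne\pi^\star$. It stands for playing $\pi$ about $\alpha_\pi\ln T$ times, and its *cost* is $\sum_\pi\alpha_\pi\Delta(\pi)$. For $e\in\mathcal E$, put
$$\eta_e=\sum_{\pi\ni e}\alpha_\pi,\qquad a_e=1/\eta_e.$$
The design is *feasible* if
$$
a(\pi):=\sum_{e\in\pi\setminus\pi^\star}a_e\le\Delta(\pi)^2\qquad\text{for all }\pi\ne\pi^\star. \tag{1}
$$
Let $G=G(\mu)$ be the least cost of a feasible design. This is the Graves–Lai program for Gaussian rewards (Cuvelier et al., 2021). The next three lemmas, proved in the appendices, reduce our questions to the study of $G$.

**Lemma 4.** *On every $\mu\in\mathcal P$, every uniformly good algorithm satisfies*
$$
\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\frac{3G}{16}
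\qquad\text{and}\qquad
\liminf_{T\to\infty}\frac{\mathbb EN_e(T)}{\ln T}\ge\frac3{16\Delta_e^2}\quad\text{for all }e\in\mathcal E.
$$

**Lemma 5.** *There is a decentralized algorithm $\mathcal A$ for which $R_T/\ln^3T$ stays bounded on every instance, including those with ties or correlated rewards. If the optimal matching is unique and different players have independent rewards, then $\limsup_T R_T/\ln T\le600\,G$.*

**Lemma 6.** $G\le H$.

**Exchange Graph.** We use the usual encoding of alternating paths and cycles. Form a directed multigraph on $[M]$, with an extra vertex $0$ if $K>M$. Each edge $(m,k)\in\mathcal E$ becomes an arc of length $\mu^m_m-\mu^m_k$, going from $m$ to $k$ if $k\le M$ and from $m$ to $0$ otherwise. If $K>M$, add an auxiliary arc of length zero from $0$ to each player.

A *cycle* means a simple directed cycle. It defines a matching, in which its players take the arms named by its arcs and the other players stay put. The gap of this matching is the length of the cycle, so all cycles have positive length.

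Conversely, consider a matching $\pi$ and the players with $\pi(m)\ne m$. In $\pi\setminus\pi^\star$, each has one outgoing arc and at most one incoming arc. Give an auxiliary arc to those with no incoming arc. The result is a union of cycles that meet only at $0$, with total length $\Delta(\pi)$. This has three consequences:

- $\Delta_e$ is the length of the shortest cycle through $e$.
- It suffices to check (1) on cycles.
- Splitting matchings into cycles changes neither $\eta$ nor the cost, so designs may be taken to be supported on cycles.

**Construction.** Fix integers $h\ge5$ and $w\ge1$ with $hw\le M$, and a real $\lambda\in[1,\sqrt h]$. Choose disjoint layers $V_i\subseteq[M]$ of size $w$, indexed by $i\in\mathbb Z/h\mathbb Z$, and one player $z_i$ in each layer. Put
$$b=\frac1{4MK},\qquad \ell=\frac{\lambda b}{\sqrt h}\le b.$$
The *ring instance* has the following means, and belongs to $\mathcal P$.

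| Type of edge $(m,k)$ | Condition | Mean |
|---|---|---|
| optimal | $k=m$ | $1/2$ |
| forward | $m\in V_i,\ k\in V_{i+1}$ | $1/2-\ell$ |
| backward | $m=z_{i+3},\ k=z_i$ | $1/2-b$ |
| poor | all others | $1/4$ |

Each forward or backward arc lies on a cycle $z_i\to u\to v\to z_{i+3}\to z_i$, of length $b+3\ell\le4b$. The forward arcs also lie on *tours*, the cycles that visit one player of each layer in order. For $\lambda=1$, a tour costs about $\sqrt h$ times more than a four-cycle but observes about $h$ times more edges. Tours are therefore the cheaper way to explore the $hw^2$ forward edges, and only the $h$ backward edges need four-cycles.

**Lemma 7.** *In the ring instance, all forward and backward edges have $\Delta_e\le4b$, and*
$$bG\le4\lambda\sqrt h\,w^2+17h.$$

*Proof.* The first claim was shown above. For the second, use a design with three parts.

1. Spread a total weight $4w^2/b^2$ uniformly over the tours. Each tour has length $\lambda\sqrt h\,b$, so this costs $4\lambda\sqrt h\,w^2/b$.
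2. For each backward arc, put weight $4/b^2$ on one of the four-cycles above that contains it. This costs at most $16h/b$.
3. For each poor arc, put weight $32$ on a two-arc cycle through it. Such a cycle has length at most $1/2$, so this costs at most $16MK=4/b\le h/b$.

A forward arc lies on a fraction $1/w^2$ of the tours. Hence $a_e\le b^2/4$ on forward and backward arcs, and $a_e\le1/32$ on poor arcs.

Consider a cycle $C$ with $f$ forward, $g$ backward and $j$ poor arcs. If $j\ge1$, then
$$a(C)\le j/32+Mb^2/4\le j/16\le\Delta(C)^2.$$
If $j=0$, following the layer index around $C$ shows that $h$ divides $f-3g$. So either $f\le3g$, in which case
$$a(C)\le gb^2\le(gb)^2\le\Delta(C)^2,$$
or $f\ge h+3g$, in which case
$$a(C)\le fb^2\le f^2b^2/h\le(f\ell)^2\le\Delta(C)^2.$$
The design is therefore feasible. ∎

## 5 Analysis of the Graves–Lai Program

The following theorem shows that no instance saves more than the ring, up to a constant factor.

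**Theorem 8.** *For every matrix $\mu$ with a unique optimal matching and every $s>0$,*
$$
n(s)\le43\,(sG)^{3/2}\qquad\text{and}\qquad n(s)\le19\,(MsG)^{2/3}+sG. \tag{2}
$$
*Moreover, $H\le144\,M^{2/5}G$.*

For comparison, the exponent $1/2$ needs no structure. Constraint (1) gives $a_e\le\Delta_e^2$, so by Cauchy–Schwarz an optimal design satisfies
$$
H=\sum_\pi\alpha_\pi\sum_{e\in\pi\setminus\pi^\star}\frac{a_e}{\Delta_e}\le\sum_\pi\alpha_\pi\sqrt{M\,a(\pi)}\le\sqrt M\,G.
$$
To do better, we use the fact that a piece of one cycle can be closed into another cycle, which must also obey (1).

### 5.1 Proof of Theorem 8

Since all cycles have positive length, there is a potential $p$ such that adding $p(u)-p(v)$ to the length of each arc $u\to v$ makes it nonnegative. Distances from a fixed vertex give such a potential. Call the new lengths $r_e$. Closed walks keep their lengths, and $r_e\le\Delta_e$ for $e\in\mathcal E$.

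Let $d(u,v)$ be the distance from $u$ to $v$ plus the distance from $v$ to $u$. This is the *roundtrip metric* of Cowen and Wagner (2004), and balls below are closed balls for $d$. Two vertices on a cycle of length at most $s$ satisfy $d(u,v)\le s$.

Fix a feasible design supported on cycles, and set $a_e=0$ on auxiliary arcs. We extend $a$ and $r$ additively to sets of arcs and to walks. A closed walk $W$ decomposes into cycles, so (1) gives
$$a(W)\le r(W)^2. \tag{3}$$

The key lemma says that edges lying in $J$ balls allow a saving of order at most $\sqrt J$, however many edges there are.

**Lemma 9.** *Let $F\subseteq\mathcal E$ consist of arcs with $\Delta_e\le s$, whose tails are covered by $J\ge1$ balls of radius $2s$. Then every cycle $C$ satisfies*
$$a(C\cap F)\le30\sqrt J\,s\,r(C).$$
*Consequently, $|F|\le30\sqrt J\,sG$.*

*Proof.* Assign each arc of $F$ to one ball containing its tail, and put $D=\sqrt J\,s$. We first show that any stretch $P$ of consecutive arcs of $C$ satisfies
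$$a(P\cap F)\le(r(P)+5D)^2. \tag{4}$$

Let $e$ be the first arc of $P$ in $F$, and let $e'$ be the last arc of $P$ assigned to the same ball. Let $P_1$ be the part of $P$ from $e$ to $e'$, both included. From the head of $e'$ we can return to its tail within length $s$, because $\Delta_{e'}\le s$. From there we can reach the tail of $e$ within length $4s$. This closes $P_1$, so (3) gives $a(P_1)\le(r(P_1)+5s)^2$.

Repeat on the part of $P$ after $e'$. No ball is used twice, so we obtain at most $J$ arc-disjoint pieces $P_i$ covering $P\cap F$. Minkowski's inequality gives
$$
\sqrt{a(P\cap F)}\le\Big(\sum_i(r(P_i)+5s)^2\Big)^{1/2}\le r(P)+5s\sqrt J,
$$
which is (4).

Now let $L=r(C)$. If $L\le24D$, then $a(C)\le L^2\le24DL$ and we are done. Otherwise, traverse $C$ from any vertex, and define the position of an arc as the total length of the arcs before it. Group the arcs of $C\cap F$ according to which interval $[6jD,6(j+1)D)$ contains their position.

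There are at most $L/(6D)+1$ groups. Each lies on a stretch of length at most $6D+s\le7D$. By (4),
$$a(C\cap F)\le\Big(\frac L{6D}+1\Big)(12D)^2=24DL+144D^2\le30DL.$$

Finally, $|F|=\sum_{e\in F}\eta_ea_e=\sum_C\alpha_C\,a(C\cap F)$. Applying the first claim to an optimal design proves the second. ∎

We record one consequence for later use. If the means lie in $[0,1]$, two-arc cycles show that $\Delta_e\le2$ for all $e\in\mathcal E$ and that $d(m,m')\le2$ for all players. Lemma 9 with $F=\mathcal E$, $s=2$ and $J=1$ then gives, for every feasible design and every matching $\pi$,
$$
a(\pi)\le60\,\Delta(\pi)\qquad\text{and}\qquad M(K-1)\le60\,G. \tag{5}
$$

To prove Theorem 8, take an optimal design supported on cycles. Fix $s$ with $n(s)\ge1$ and write $y=sG$.

**Arcs into vertex 0.** For $e\in\mathcal E$, the cycles through $e$ have total weight $\eta_e\ge\Delta_e^{-2}$ and lengths at least $\Delta_e$. They therefore cost at least $1/\Delta_e$, and in particular $y\ge1$. No cycle has two arcs into $0$, so
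$$\sum_{e\text{ into }0}\frac1{\Delta_e}\le G. \tag{6}$$
Hence at most $y$ of these arcs have gap at most $s$.

**First count.** Among the tails of the arcs of gap at most $s$, choose a maximal set $Z$ with pairwise distances greater than $2s$. The balls of radius $2s$ around $Z$ cover all these tails. Each $z\in Z$ lies on a cycle $C_z$ of length at most $s$. These cycles are vertex-disjoint, so at most one visits $0$.

If $C_z$ avoids $0$, then (1) gives $\eta_e\ge r(C_z)^{-2}$ on all its arcs. Therefore
$$\sum_{e\in C_z}r_e\eta_e\ge\frac1{r(C_z)}\ge\frac1s.$$
Since $G\ge\sum_{e\in\mathcal E}r_e\eta_e$, we get $|Z|\le y+1\le2y$. Lemma 9 now yields $n(s)\le30\sqrt{2y}\,y\le43y^{3/2}$.

**Second count.** Let $n_1(s)$ count the arcs of $\mathcal E$ with gap at most $s$ whose head is a player. Fix $\rho>0$, and call a player *crowded* if her ball of radius $s$ contains more than $\rho$ players.

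An arc counted by $n_1(s)$ has its head within distance $s$ of its tail, and arcs between players are not repeated. So at most $M\rho$ of these arcs have a tail that is not crowded.

Take a maximal set of crowded players with pairwise distances greater than $2s$. Their balls of radius $s$ are disjoint, so there are at most $M/\rho$ of them. Their balls of radius $2s$ cover all crowded players. Lemma 9 gives
$$n_1(s)\le M\rho+30\sqrt{M/\rho}\;y.$$
Choosing $\rho=6y^{2/3}M^{-1/3}$ gives $n_1(s)\le19(My)^{2/3}$. Adding the arcs into $0$ completes the proof of (2).

**Summing over scales.** By (6), the two counts and the substitution $y=sG$,
$$
\begin{aligned}
H&\le G+\int_0^\infty\frac{n_1(s)}{s^2}\,ds\\
&\le G+G\int_0^{M^{4/5}}43\,y^{-1/2}\,dy+G\int_{M^{4/5}}^\infty19\,M^{2/3}y^{-4/3}\,dy\\
&=G+86\,M^{2/5}G+57\,M^{2/5}G\;\le\;144\,M^{2/5}G.\qquad∎
\end{aligned}
$$

### 5.2 Proof of Theorem 2, the Three Regimes

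Note that $\phi(n)=\max\{n^{2/3},\min\{n,n^{3/2}/M\}\}$. If $n(s)\ge n$, then (2) gives
$$sG\ge(n/43)^{2/3}\qquad\text{and}\qquad sG\ge\min\{n/2,\ (n/38)^{3/2}/M\}.$$
Lemma 4 turns this into the lower bound. For the converse, by Lemma 5 it suffices to find $\mu\in\mathcal P$ and $s$ with $n(s)\ge n$ and $sG=O(\phi(n))$.

Suppose first that $n<M^2/100$, so that $M>10$. Take the ring instance with
$$\lambda=1,\qquad w=\big\lceil\max\{n^{1/6},2n/M\}\big\rceil,\qquad h=\max\{5,\lceil n/w^2\rceil\}.$$
Both $n^{1/6}$ and $2n/M$ are at most $\sqrt n$, so $w\le2\sqrt n\le M/5$. Also $n/w\le M/2$. Thus $hw\le\max\{5w,n/w+w\}\le M$, as the construction requires.

With $s=4b$ we have $n(s)\ge hw^2\ge n$. Since $h\le5+n/w^2$, Lemma 7 gives
$$sG=O\big(w^2+w\sqrt n+n/w^2\big)=O\big(n^{2/3}+n^{3/2}/M\big)=O(\phi(n)).$$

Suppose now that $n\ge M^2/100$, so that $\phi(n)\ge n/10$. Choose a set $B\subseteq\mathcal E$ of $n$ or $n+1$ edges that contains $(k,m)$ whenever it contains $(m,k)$ with $k\le M$. Give mean $1/2$ to the edges of $\pi^\star$, mean $1/2-b$ to those of $B$, and mean $1/4$ to the rest. With $s=2b$ we have $n(s)\ge n$. Lemma 6 gives $G\le H\le(n+1)/b+4MK=(n+2)/b$, so $sG=O(n)$. ∎

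### 5.3 Proof of Theorem 1, the Range of the Optimal Regret

Lemma 4 and Theorem 8 give part (a) in the explicit form
$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\frac H{768\,M^{2/5}}.$$

The first sentence of part (b) follows from Lemmas 5 and 6. For the second, take the instance of Theorem 2 with $n=\lfloor M^{6/5}\rfloor$. It has $H\ge n/s$, while $\mathcal A$ has regret $O(n^{2/3}\ln(T)/s)$, which is $O(M^{-2/5}H\ln T)$. For large $M$, this instance is a ring with about $M^{4/5}$ layers of about $M^{1/5}$ players.

For part (c), give mean $1/2$ to the edges of $\pi^\star$ and mean $1/4$ to all others. Then $H\le4M(K-1)\le240\,G$ by (5), and Lemma 4 applies. ∎

### 5.4 Proof of Theorem 3, Local and Optimistic Exploration

Take $\lambda=1$ for part (a) and $\lambda=84\sqrt{\beta\ln M}$ for part (b). Use the ring instance with
$$w=\lceil(M/\lambda^2)^{1/5}\rceil,\qquad h=\lfloor M/w\rfloor.$$
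For $M$ large in terms of $\beta$, we have $\sqrt h>\max\{\lambda,4\beta\}$ and $hw^2\ge M\ge16$.

Let $f(\pi)$ be the number of forward edges of $\pi$. Call $\pi$ *winding* if it has no poor edge and one of its cycles has more than three times as many forward arcs as backward arcs. As in Lemma 7, a winding matching has $f(\pi)\ge h$. Hence
$$\Delta(\pi)^2\ge(f(\pi)\ell)^2\ge\lambda^2b^2f(\pi)\qquad\text{if $\pi$ is winding}. \tag{7}$$
Any other matching has a poor edge or at least $f(\pi)/3$ backward edges. Since $1/4\ge Mb$, in both cases
$$\Delta(\pi)\ge bf(\pi)/3\qquad\text{if $\pi$ is not winding}. \tag{8}$$

Put $Q=hw^2\ln(T)/(256b^2)$. Every forward edge has gap at most $4b$, so Lemma 4 gives
$$\mathbb E\sum_tf(\pi_t)\ge(3-o(1))Q.$$
The rounds in which the assumed condition, (L) or (O), fails contribute at most $M^2K\ln T\le Q$ to this expectation. Let $S$ be the sum of $f(\pi_t)$ over the rounds in which the condition holds and $\pi_t$ is winding. We show that $S\le Q$ on every run.

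In part (a), a winding matching has gap at least $\sqrt h\,b>4\beta b$, while its suboptimal edges have gaps at most $4b$. It violates (L), so $S=0$.

In part (b), let $\theta=\beta\ln(T)/(\lambda b)^2$. By (7), (O) and $f(\pi_t)\le M$, each round counted in $S$ satisfies
$$f(\pi_t)\le\sum_{e\in\pi_t}\min\{M,\theta/N_e(t)\}.$$
There are at most $S$ such rounds. They use only the $q=hw^2+h+M$ edges that are not poor, and $q\le\min\{M^2,3hw^2\}$. For each edge, the values $N_e(t)$ that occur are distinct positive integers. Writing $\ln^+=\max\{\ln,0\}$, we obtain
$$S\le q\int_0^S\min\{M,\theta/u\}\,du\le q\theta\big(1+\ln^+(SM/\theta)\big).$$
So $x=S/(q\theta)$ satisfies $x\le1+\ln^+(xM^3)\le1+x/2+3\ln M$, which gives $x\le9\ln M$. Therefore $S\le27hw^2\theta\ln M\le Q$.

In both parts, the rounds that are not winding must contribute at least $(1-o(1))Q$. By (8),
$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\frac{hw^2}{768\,b}.$$
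By Lemmas 5 and 7, the ratio to the regret of $\mathcal A$ is
$$\Omega\big(\min\{\sqrt h/\lambda,\ w^2\}\big)=\Omega\big((M/\lambda^2)^{2/5}\big).\qquad∎$$

**Remark.** ESCB is $5$-optimistic. Its index is at most the empirical utility plus $\big((\tfrac12+o(1))\ln T\sum_{e\in\pi}1/N_e(t-1)\big)^{1/2}$. Outside a bounded expected number of rounds, three things hold:

- The index of $\pi^\star$ is at least $U^\star$ (Combes et al., 2015, Theorem 3).
- The empirical utility of $\pi_t$ exceeds $U(\pi_t)$ by at most half the smallest gap, by Hoeffding's inequality.
- Every edge of $\pi_t$ has been played before, so $N_e(t)\le2N_e(t-1)$.

Together these give (O) with $\beta=4+o(1)$.

## 6 Conclusion

The sum of inverse edge gaps determines the optimal regret of a heterogeneous multiplayer bandit with independent rewards up to a factor of order $M^{2/5}$, and this factor is attained. Reaching the lower end requires playing matchings that are far from the best for any of their edges.

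Two questions remain. Algorithm $\mathcal A$ stays valid under correlated rewards, but its sharp guarantee uses independence, and we do not know the largest saving available under the worst correlation. It is also open whether the saving can be obtained at realistic horizons by an algorithm as simple as M-ETC-Elim.

## Appendix A: Description of Algorithm $\mathcal A$ and Proof of Lemma 5

The algorithm follows the pattern of Lattimore and Szepesvári (2017): estimate the means, play the estimated optimal design, and fall back on a safe algorithm if a test fails. The test is of the betting type (Waudby-Smith and Ramdas, 2024). In this appendix only, asymptotic notation may hide dependence on the instance.

We use two results of Boursier et al. (2020).

- Their initialization, taken from Boursier and Perchet (2019), lasts a fixed number of rounds, at most $K\ln(e^2K^2T)$. With probability at least $1-1/(KT)$, it gives the players the value of $M$ and distinct ranks in $[M]$ (their Section 4).
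- M-ETC-Elim with parameter $c=1$ has regret $O(\ln^2T)$ on every instance, and $O(\ln T)$ if the optimal matching is unique (their Theorem 1).

**The algorithm.** Put $\tau=\ln T$. In Steps 2 and 3, each player replaces each reward $Y$ by a privately drawn Bernoulli$(Y)$ bit. This preserves the means and any independence between players. All players break ties in the same way.

1. *Initialization.* Run the procedure above.

2. *Estimation.* Play each of the $K$ matchings $m\mapsto m+j\pmod K$ for $T_0=\lceil\sqrt\tau\rceil$ rounds. Each player then sends her $K$ counts of ones to each other player, in binary. To do so, everyone sits on the arm given by her rank, and the sender pulls the receiver's arm to signal a 1. All players now hold the same empirical matrix $\hat\mu$, with gaps $\hat\Delta(\pi)$. If its optimal matching $\hat\pi$ is not unique, go to Step 6.

3. *Exploration.* Compute an optimal design $\alpha$ for $\hat\mu$. Play each $\pi\ne\hat\pi$ for $\lceil480\,\alpha_\pi\tau\rceil$ rounds, say $T_1$ rounds in total. Then play $\hat\pi$ for $T_1$ rounds. Let $T_e$ be the number of plays of edge $e$ in this step, and let $Z_{e,t}$ be its bit in round $t$.

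4. *Communication.* Each player sends all her bits from Step 3 to each other player by pulse-position coding. A group of $j=\lceil\log_2\tau\rceil$ bits takes $2^j$ rounds. During these rounds everyone plays $\hat\pi$, except that the sender pulls the receiver's arm in the one round whose index encodes the group.

5. *Test.* For each $\pi\ne\hat\pi$, put $\sigma_e=\mathbf 1\{e\in\hat\pi\}-\mathbf 1\{e\in\pi\}$ and $\gamma=2\tau/\hat\Delta(\pi)$. Over the rounds of Step 3, compute
$$X_t=\sum_{e\in\pi_t}\sigma_e\frac{Z_{e,t}-\hat\mu_e}{T_e},\qquad W_\pi=\prod_t(1+\gamma X_t).$$
If $W_\pi\ge1/T$ for all $\pi\ne\hat\pi$, play $\hat\pi$ until the end.

6. *Fallback.* Otherwise, run M-ETC-Elim afresh with $c=1$ and horizon $T$, until time runs out.

A failed initialization contributes at most 1 to the regret, so assume it succeeds. Conditionally on $\hat\mu$, the schedule of Step 3 is fixed and the $X_t$ are independent.

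**Size of the increments.** Fix $\pi\ne\hat\pi$ and let $V=\sum_e\sigma_e^2/T_e$, so that $|X_t|\le V$. Edges in $\hat\pi$ have $T_e\ge T_1$, and the others have $480\tau\eta_e\le T_e\le T_1$. Since $|\hat\pi\setminus\pi|=|\pi\setminus\hat\pi|$, we get $V\le a(\pi)/(240\tau)$, where $a$ refers to the design for $\hat\mu$. Applying (5) and (1) to $\hat\mu$ gives
$$|\gamma X_t|\le\gamma V\le\tfrac12,\qquad\gamma^2V\le\tau/60. \tag{9}$$
Moreover,
$$\sum_t\mathbb EX_t=\sum_e\sigma_e(\mu_e-\hat\mu_e)=U(\hat\pi)-U(\pi)-\hat\Delta(\pi). \tag{10}$$

**Arbitrary instances.** Suppose $\hat\pi$ is not optimal, and let $\pi$ be optimal. By (10),
$$\mathbb EW_\pi\le\exp\Big(\gamma\sum_t\mathbb EX_t\Big)\le T^{-2}.$$
As $W_\pi\ge0$, Markov's inequality shows that the test passes with probability at most $1/T$. Wrong commitments thus contribute at most $M$ to the regret.

Positive empirical gaps are at least $1/T_0$, so Lemma 6 gives $\sum_\pi\alpha_\pi\le T_0\,G(\hat\mu)\le MKT_0^2$. Hence $T_1=O(\tau^2)$, and Steps 1–4 last $O(\tau^3)$ rounds. The fallback costs $O(\tau^2)$. This proves the first claim of Lemma 5.

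**Independent rewards and a unique optimum.** By (5), Step 1 costs at most $MK\tau+O(1)\le120\,G\tau+O(1)$. Step 2 costs $o(\tau)$.

Let $\varepsilon=\tau^{-1/8}$. By Hoeffding's inequality, $\|\hat\mu-\mu\|_\infty>\varepsilon$ has probability at most $2MK\exp(-2\tau^{1/4})$. Apart from the wrong commitments already counted, this event contributes $o(1)$. So fix $\hat\mu$ with $\|\hat\mu-\mu\|_\infty\le\varepsilon$. The estimates below are uniform over such $\hat\mu$.

For large $T$ we have $\hat\pi=\pi^\star$ and $\hat\Delta(\pi)=(1+o(1))\Delta(\pi)$ for all $\pi\ne\pi^\star$. Rescaling an optimal design for $\mu$ shows that $G(\hat\mu)\le(1+o(1))G$. Thus Step 3 costs at most $(480+o(1))G\tau$, and $T_1=O(\tau)$. Step 4 incurs regret only in its $O(\tau/\ln\tau)$ rounds with a collision.

It remains to show that the test passes with probability $1-o(1)$, since the fallback then contributes $o(\tau)$. By (9),
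$$\ln W_\pi\ge\sum_t\xi_t,\qquad\text{where }\xi_t=\gamma X_t-\gamma^2X_t^2.$$
Independence between players bounds the variance of $X_t$, and Cauchy–Schwarz bounds its squared mean. For large $T$ they give
$$\sum_t\mathbb EX_t^2\le\big(\tfrac14+M\varepsilon^2\big)V\le V.$$
By (9) and (10), $\sum_t\mathbb E\xi_t\ge-2M\varepsilon\gamma-\tau/60\ge-\tau/2$ for large $T$. Since $|\xi_t|\le\frac32|\gamma X_t|$, we also have $\sum_t\operatorname{Var}\xi_t=O(\tau)$. Chebyshev's inequality gives $\mathbb P(W_\pi<1/T)=O(1/\tau)$, and a union bound covers the finitely many $\pi$.

Altogether, $R_T\le(600+o(1))G\tau$. ∎

## Appendix B: Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 4

This is the change-of-measure argument of Lai and Robbins (1985) and Graves and Lai (1997), with a check that the alternative means stay away from 1.

For $e=(m,k)\in\mathcal E$, the two-arc cycle through $e$ gives $\Delta_e\le\mu^m_m-\mu_e+1/4$. Hence $\mu_e+\Delta_e\le3/4$. Call a vector $(\delta_e)_{e\in\mathcal E}$ *admissible* if $0\le\delta_e\le\Delta_e$ for all $e$ and $\sum_{e\in\pi\setminus\pi^\star}\delta_e\ge\Delta(\pi)$ for some $\pi\ne\pi^\star$. We claim that every admissible $\delta$ satisfies
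$$
\liminf_{T\to\infty}\frac1{\ln T}\sum_{e\in\mathcal E}\mathbb EN_e(T)\,\delta_e^2\ge\frac3{16}. \tag{11}
$$

For small $\varepsilon>0$, let $\mu'$ equal $\mu+(1+\varepsilon)\delta$ on $\mathcal E$ and $\mu$ on $\pi^\star$. Then $\pi^\star$ is suboptimal for $\mu'$. Let $A$ be the event that $\pi_t=\pi^\star$ in at most $T/2$ rounds. As the algorithm is uniformly good, Markov's inequality gives $\mathbb P_\mu(A)+\mathbb P_{\mu'}(A^c)\le T^{-1+o(1)}$.

The Bretagnolle–Huber inequality bounds this sum below by $\frac12\exp(-\mathrm{KL}(\mathbb P_\mu,\mathbb P_{\mu'}))$. Edge $e$ is observed only when $e\in\pi_t$, so the chain rule gives
$$\sum_{e\in\mathcal E}\mathbb EN_e(T)\,\mathrm{kl}(\mu_e,\mu'_e)\ge(1-o(1))\ln T.$$
Now use $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ with $q=\mu'_e\in[1/4,3/4+\varepsilon]$, and let $\varepsilon\to0$. This proves (11).

The vector equal to $\Delta_e$ on one edge $e$ and zero elsewhere is admissible. This gives the second claim of the lemma.

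For the first claim, assume the limit inferior of $R_T/\ln T$ is finite. Pass to a subsequence attaining it along which, for every $\pi\ne\pi^\star$,
$$\frac{16}3\cdot\frac{\mathbb E\,|\{t\le T:\pi_t=\pi\}|}{\ln T}$$
converges to some $\alpha_\pi$. The cost of $\alpha$ is at most $\frac{16}3\liminf R_T/\ln T$, so it suffices to show that $\alpha$ is feasible.

By (11), $\sum_e\delta_e^2/a_e\ge1$ for all admissible $\delta$. In particular, $a_e\le\Delta_e^2$. Suppose that $a(\pi)>\Delta(\pi)^2$ for some $\pi\ne\pi^\star$. Put $\delta_e=\Delta(\pi)a_e/a(\pi)$ on $\pi\setminus\pi^\star$, and zero elsewhere. The entries sum to $\Delta(\pi)$, and on $\pi\setminus\pi^\star$ they satisfy $\delta_e\le\Delta_e^2/\Delta(\pi)\le\Delta_e$. So $\delta$ is admissible. But $\sum_e\delta_e^2/a_e=\Delta(\pi)^2/a(\pi)<1$, a contradiction. ∎

### B.2 Proof of Lemma 6

We use a weighted form of the argument of Kiefer and Wolfowitz (1960). Minimize
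$$\sum_{\pi\ne\pi^\star}\alpha_\pi\Delta(\pi)-\sum_{e\in\mathcal E}\frac{\ln\eta_e}{\Delta_e}$$
over $\alpha\ge0$. The sublevel sets are compact, so there is a minimizer, and it has $\eta_e>0$ for all $e$. The first-order conditions read
$$\sum_{e\in\pi\setminus\pi^\star}\frac{a_e}{\Delta_e}\le\Delta(\pi),\qquad\text{with equality if }\alpha_\pi>0.$$
Since $\Delta_e\le\Delta(\pi)$ for $e\in\pi\setminus\pi^\star$, they imply (1). Multiplying them by $\alpha_\pi$ and summing shows that the cost equals $\sum_e\eta_ea_e/\Delta_e=H$. ∎
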